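# Optimal Eigenvector Normalizations for the Mixed-Integer Linear Formulation of Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xie turned sparse principal component analysis (SPCA) into a mixed-integer linear program (MILP) by linearizing an eigenvalue equation and placing the eigenvector on the boundary of a cube. Any symmetric polytope could replace the cube. We ask how this choice affects the continuous relaxation, and which polytope is best. Consider $n$ features, sparsity $k$ and rank $d$, and let $r=\min\{k,d\}$. We show that the cube has worst-case optimality gap $\Theta(\sqrt{dr})$, and that no data-independent polytope with polynomially many facets gains more than a factor $O(\sqrt{\ln d})$. For each integer $s\ge1$, we construct from the data a polytope with at most $\binom{2n+s-1}{s}$ facets and gap at most $1+\sqrt{r/s}$. This trade-off is optimal: for all $s\le k\le n$, there is an instance on which every polytope with that many facets has gap $\Omega(\sqrt{k/s})$. We also obtain a matching rounding algorithm and an exponential lower bound for branch-and-bound under every normalization.

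**Key words:** Sparse PCA, Mixed-Integer Linear Programming, Disjunctive Programming, Optimality Gap, Polyhedral Norms

## 1. Introduction

We consider the sparse principal component analysis problem

$$\text{(SPCA)}\qquad w^*:=\max\left\{v^\top Av:\ \|v\|_2=1,\ \|v\|_0\le k\right\},\tag{1}$$

where $A$ is an $n\times n$ positive semidefinite matrix of rank $d\ge1$ and $k\le n$. Write $A=C^\top C$, where $C$ has columns $c_1,\dots,c_n\in\mathbb R^d$, and define

$$M(z):=\sum_{i\in[n]}z_ic_ic_i^\top,\qquad Z:=\Big\{z\in\{0,1\}^n:\sum_{i\in[n]}z_i\le k\Big\}.$$

Then $w^*$ is the largest $w$ for which $M(z)x=wx$ has a solution with $z\in Z$ and $x\ne0$.

Li and Xie [14, Section 4] derived an MILP from this description. They exclude $x=0$ by imposing $\|x\|_\infty=1$, which is a disjunction over the facets of a cube. When $z$ is relaxed, they bound the optimality gap by $k(\sqrt d+1)/2$. This is weaker than the factor $k$ they prove for their semidefinite programs (SDPs).

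The cube only fixes the scale of $x$, so the integer problem does not depend on it. The relaxation does. This raises the question studied here:

> Among all polytopes with a given number of facets, which one should normalize the eigenvector, and how small can the gap be made?

### 1.1. Main Contributions and Organization

We answer the question up to absolute constants. Throughout, $r:=\min\{k,d\}$ and $m_s:=\binom{2n+s-1}{s}$.

(i) Section 2 states the formulation for an arbitrary symmetric polytope.

(ii) Section 3 constructs a polytope $K_s$ with at most $m_s$ facets and gap at most $1+\sqrt{r/s}$. With only $2n$ facets, the gap is at most $\sqrt r$. A deterministic rounding algorithm has the same guarantees.

(iii) Section 4 proves that the best worst-case gap with $m_s$ facets is $\Theta(\sqrt{k/s})$, uniformly in $1\le s\le k\le n$. The lower bound allows the polytope to depend on the data in any way.

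(iv) Section 5 determines the order of the gap for the cube and for the best data-independent polytope.

**Table 1.** Worst-case optimality gaps of the relaxed MILP

| Normalization | Facets | Gap | Reference |
|---|---|---|---|
| Cube | $2d$ | $\le k(\sqrt d+1)/2$ | [14, Proposition 7] |
| Cube | $2d$ | $\Theta(\sqrt{dr})$ | Theorem 3 |
| Best data-independent | $m\in[d^2,e^d]$ | $\Theta(\sqrt{dr/\ln m})$ | Theorem 3 |
| $K_1$ | $\le 2n$ | $\le\sqrt r$ | Theorem 1 |
| $K_s$ | $\le m_s$ | $\le1+\sqrt{r/s}$ | Theorem 1 |
| Best data-dependent | $\le m_s$, with $s\le k$ | $\Theta(\sqrt{k/s})$ | Theorem 2 |

### 1.2. Relevant Literature

We are not aware of earlier work that optimizes the normalization in this formulation. Three lines of research are related.

*Exact Formulations and Convex Relaxations.* The closest work is [14], whose linearization we keep. Gershgorin bounds are used to solve SPCA in [4, 5], and our case $s=1$ is a weighted Gershgorin argument. Dey et al. [11] obtain dual bounds by discretizing projections onto leading eigenvectors. Guarantees for SDP relaxations appear in [7, 8, 10, 14]. Those of Cifuentes and Li [7] include a factor equal to the rank. Our relaxation uses only linear programs, and its gap is at most the square root of the rank.

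*Approximation Algorithms.* Chan et al. [6] lose a factor $\sqrt k$ by truncating single columns of $A$, and a factor $n^{1/3}$ by also truncating the leading eigenvector. Our rounding extends their column step to signed sums of $s$ columns. The $s$-swap local search of [14] loses a factor $k/s$. Asteris et al. [2] obtain additive error $\epsilon k\max_iA_{ii}$ by enumeration in a sketch of dimension $O(\epsilon^{-2}\log n)$.

*Polyhedral Norms.* Polytopes adapted to a family of matrices are used to compute joint spectral radii [12], and they can require arbitrarily many facets [1]. Short sums of data vectors come from Maurey's empirical method [16]. The new point in Section 3 is that suitably weighted sums define a convex polytope whose facets are all thin in every data direction. Our lower bounds use the classical cap-covering argument [3], Kashin's theorem [13], and a Gaussian version of a symmetrization argument of Milman and Pajor [15].

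*Notation.* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $B$ for the Euclidean unit ball, and $\gamma$ for the standard Gaussian measure. Let $\overline Z=\{z\in[0,1]^n:\sum_iz_i\le k\}$, which is the convex hull of $Z$. Let $T$ be the sum of the $k$ largest diagonal entries of $A$. Since $M(z)$ has rank at most $r$ for $z\in Z$, convexity gives

$$\lambda_{\max}(M(z))\le w^*,\qquad \operatorname{tr}M(z)\le T\le rw^*\qquad\text{for all }z\in\overline Z.\tag{2}$$

## 2. The MILP Formulation under an Arbitrary Normalization

A *normalization* is a full-dimensional polytope $K=-K\subset\mathbb R^d$. Its norm is denoted by $\|\cdot\|_K$. Let $\delta_i$ stand for the product $z_ix$, and define

$$\overline w(K):=\max_{w,\,x,\,\delta,\,z\in\overline Z}\Big\{w:\ \sum_{i\in[n]}c_ic_i^\top\delta_i=wx,\ \ \|x\|_K=1,\ \ \|\delta_i\|_K\le z_i,\ \ \|x-\delta_i\|_K\le1-z_i\ \ \forall i\Big\}.\tag{3}$$

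For binary $z$, the constraints force $\delta_i=z_ix$. Restricting (3) to $Z$ therefore gives $w^*$. The *optimality gap* of $K$ is $\overline w(K)/w^*$. For the cube, (3) is problem (33) of [14]. As there, only $z$ is relaxed, and the choice of a facet remains discrete.

**Lemma 1.** *Let $F$ be a facet of $K$ in the hyperplane $a^\top x=1$, and let $Q=\mathbb R_+F$.*

*(i) The feasible points of (3) with $x\in F$ are exactly the solutions of*

$$\sum_{i\in[n]}c_ic_i^\top\delta_i=wx,\quad x\in F,\quad z\in\overline Z,\quad \delta_i\in Q,\quad x-\delta_i\in Q,\quad a^\top\delta_i=z_i\quad\forall i.\tag{4}$$

*(ii) If (4) is feasible for some $w\ge0$, it is feasible for every value in $[0,w]$.*

*Proof.* For every $v$ we have $a^\top v\le\|v\|_K$, with equality exactly when $v\in Q$. The constraints of (3) give

$$1=a^\top\delta_i+a^\top(x-\delta_i)\le\|\delta_i\|_K+\|x-\delta_i\|_K\le z_i+(1-z_i).$$

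Equality holds throughout, which yields (4). The converse is immediate. For (ii), multiply $w$, $z$ and all $\delta_i$ by a common factor in $[0,1]$. □

We record three consequences.

(a) For fixed $w$, system (4) is a linear program. Hence $\overline w(K)$ can be computed by bisection on each facet.

(b) The steps of [14, Theorem 4] apply to any $K$. Binary variables select a facet and encode $w$ on a grid of mesh at most $\epsilon$ between known bounds $0\le w_L\le w^*\le w_U$. The eigenvalue equation may have a residual of $K$-norm at most $\epsilon$. We call the resulting program MILP$(K,\epsilon)$.

(c) Our upper bounds use the eigenvalue equation only through the identity

$$w=\sum_{i\in[n]}(a^\top c_i)(c_i^\top\delta_i).\tag{5}$$

They therefore hold for the relaxed MILP$(K,\epsilon)$ after adding $\epsilon$. By Lemma 1(ii), its value is at least $\min\{\overline w(K),w_U\}-\epsilon$, so our lower bounds transfer as well.

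## 3. A Data-Dependent Normalization

If $K$ were the Euclidean ball, equality in the triangle inequality would force $\delta_i=z_ix$, and (3) would be exact. The gap thus comes from the width of the facets. By (5), only their width in the directions $c_1,\dots,c_n$ matters. This section controls exactly those widths.

### 3.1. A Polytope with Thin Facets

Let $U:=\{\pm c_i/\|c_i\|:c_i\ne0\}$. Let $P_s$ be the set of sums of $s$ elements of $U$, with repetition allowed, so that $|P_s|\le m_s$. Define

$$K_s:=\left\{x\in\mathbb R^d:\ p^\top x\le\sqrt{\|p\|^2+s}\ \ \text{for all }p\in P_s\right\}.\tag{6}$$

This set is symmetric and contains $B$. Taking $p=su$ shows that

$$|u^\top x|\le\sqrt2\qquad\text{for all }u\in U,\ x\in K_s.\tag{7}$$

Since $U$ spans $\mathbb R^d$, the set $K_s$ is a normalization with at most $m_s$ facets.

**Lemma 2.** *Let $p\in P_s$, $\rho=\sqrt{\|p\|^2+s}$ and $a=p/\rho$. Every $y\in K_s$ with $a^\top y=1$ satisfies*

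$$\left|u^\top y-(1-1/s)\,u^\top a\right|\le 2/\rho\qquad\text{for all }u\in U.$$

*Proof.* Write $p=u_1+\dots+u_s$. Swapping $u_j$ for $u$ gives $p_j:=p-u_j+u\in P_s$. By (6) and concavity of the square root,

$$p_j^\top y\le\rho+\frac{\|p_j\|^2-\|p\|^2}{2\rho}=\rho+\frac{p^\top(u-u_j)+1-u^\top u_j}{\rho}.$$

Averaging over $j\in[s]$ and using $p^\top y=\rho$, we obtain

$$u^\top y-\frac\rho s\le\frac{(1-1/s)\,p^\top u-\|p\|^2/s+1}{\rho}.$$

Since $\rho^2-\|p\|^2=s$, this reads $u^\top y-(1-1/s)u^\top a\le2/\rho$. Replacing $u$ by $-u$ completes the proof. □

### 3.2. Optimality Gap and Rounding

We compare the relaxation with the following procedure, which proposes one support for each inequality in (6).

**Algorithm 1** (Rounding for $K_s$)

1. For each nonzero $p\in P_s$, let $S_p$ index the $k$ largest values of $(c_i^\top p)^2$.
2. Let $S_0$ index the $k$ largest diagonal entries of $A$.
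3. Among these sets, return one that maximizes $\lambda_{\max}(A_{S,S})$. Call this value $\widehat w$.

For $r\ge1$, let $g(r,s)$ be the unique root $g\ge1$ of

$$(g-1)(sg+1)=r-1.\tag{8}$$

It increases with $r$. Moreover, $g(r,1)=\sqrt r$ and $g(r,s)\le1+\sqrt{r/s}$.

**Theorem 1.** *For every instance and every integer $s\ge1$,*

$$\widehat w\le w^*\le\overline w(K_s)\le\min\Big\{g(r,s)\,\widehat w,\ \ \widehat w+\frac{T}{s+1}\Big\}.$$

*Proof.* Only the last inequality needs an argument. Take a solution of (4) on a facet $F$ with normal $a=p/\rho$. Then $\delta_i=z_iy_i$ for some $y_i\in F$. By (5), Lemma 2 and the Cauchy–Schwarz inequality,

$$\begin{aligned}w&\le(1-1/s)\,a^\top M(z)a+\frac2\rho\sum_{i\in[n]}z_i|a^\top c_i|\,\|c_i\|\\&\le(1-1/s)\,a^\top M(z)a+\frac2\rho\sqrt{T\,a^\top M(z)a}.\end{aligned}$$

The choice of $S_p$ gives

$$a^\top M(z)a\le\sum_{i\in S_p}(c_i^\top a)^2\le\widehat w\|a\|^2.$$

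Let $\widehat r:=T/\widehat w$. Then $\widehat r\ge1$. We also have $\widehat r\le r$, because $A_{S_0,S_0}$ has trace $T$ and rank at most $r$.

Since $\|a\|^2+s/\rho^2=1$, we may write $\|a\|=\cos\phi$ and $\sqrt s/\rho=\sin\phi$. It follows that

$$\frac{w}{\widehat w}\le\Big(1-\frac1s\Big)\cos^2\phi+2\sqrt{\frac{\widehat r}{s}}\,\sin\phi\cos\phi\le\lambda_{\max}\begin{pmatrix}1-1/s&\sqrt{\widehat r/s}\\ \sqrt{\widehat r/s}&0\end{pmatrix}=g(\widehat r,s).$$

Monotonicity of $g$ gives the first bound. Equation (8) gives $g(\widehat r,s)\le1+\widehat r/(s+1)$, which is the second. □

Several remarks are in order.

(i) For $s=1$, the only change to the MILP of [14] is to replace $\|x\|_\infty$ by a multiple of $\max_i|c_i^\top x|/\|c_i\|$. The guarantee improves from $k(\sqrt d+1)/2$ to $\sqrt{\min\{k,d\}}$.

(ii) As a function of $k$, this is better than the true worst case of the SDP relaxation in [14, (8)]. To see this, take $n=kd$ unit vectors whose pairwise inner products tend uniformly to zero as $d\to\infty$, so that $w^*\to1$. The point $X=I/d$, $W_i=c_ic_i^\top/d$, $z_i=1/d$ is feasible for that SDP and has value $k$.

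(iii) Algorithm 1 examines at most $m_s+1$ supports. Its approximation ratio is at least $1/(1+\sqrt{r/s})$, compared with $s/k$ for $s$-swap local search. It also reaches additive error $\epsilon T$ with at most $(2n)^{\lceil1/\epsilon\rceil}+1$ supports.

The polytope $K_s$ can be very elongated, but this does not harm the accuracy of the integer program.

**Proposition 1.** *The optimal value of MILP$(K_s,\epsilon)$ with binary $z$ lies in $[w^*-\epsilon,\ w^*+\epsilon\sqrt{2r}]$.*

*Proof.* See Appendix A.2. □

## 4. Lower Bounds for All Normalizations

We prove two lower bounds and then combine them. The first allows all valid inequalities for the products $z_ix$ on each facet. The second allows branching.

### 4.1. A Bound for the Convex Hull Relaxation

Strengthen (4) by requiring

$$(x,z,\delta_1,\dots,\delta_n)\in\operatorname{conv}\left\{(x',z',z'_1x',\dots,z'_nx'):\ x'\in F,\ z'\in Z\right\}.$$

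Let $\overline w_{\rm conv}(K)$ be the largest feasible $w$ over all facets. Clearly $w^*\le\overline w_{\rm conv}(K)\le\overline w(K)$.

**Lemma 3.** *Let $d\ge2$ and $\tau>0$. Suppose that for every orthonormal pair $u,v$, some $z\in Z$ satisfies $u^\top M(z)v\ge\tau$. Then every normalization with $m$ facets satisfies*

$$\overline w_{\rm conv}(K)^2\ge\tau^2\Big(\frac{d}{2\ln m}-1\Big).$$

*Proof.* Fix $w>\overline w_{\rm conv}(K)$ and a facet $F$. The compact set

$$\operatorname{conv}\{(wI-M(z))x:\ x\in F,\ z\in Z\}$$

does not contain the origin. Hence some unit vector $u$ satisfies $w\,u^\top x>u^\top M(z)x$ for all $x\in F$ and $z\in Z$.

Write $x\in F$ as $\alpha u+\beta v$, where $v\perp u$ is a unit vector and $\beta\ge0$. Taking $z=0$ gives $\alpha>0$. Taking the $z$ supplied by the hypothesis gives $w\alpha>\beta\tau$. Therefore

$$\frac{u^\top x}{\|x\|}>\frac{\tau}{\sqrt{\tau^2+w^2}}\qquad\text{for all }x\in F.$$

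Thus the directions of each facet lie in a spherical cap, and these $m$ caps cover the sphere. Fact (F1) in Appendix A.1 yields

$$1\le m\exp\Big(-\frac{d\tau^2}{2(\tau^2+w^2)}\Big).$$

Rearrange and let $w$ decrease to $\overline w_{\rm conv}(K)$. □

**Proposition 2.** *Suppose that $L:=\lfloor\ln(n/k)\rfloor\ge25$. There is an instance of rank $d=kL$ with $w^*\le9$ that satisfies the hypothesis of Lemma 3 with $\tau=1/8$.*

*Proof.* See Appendix A.3. □

### 4.2. A Bound for Branch-and-Bound

When $k$ is close to $n$, the preceding argument falls short of Theorem 1 by a logarithmic factor. We recover it by finding a short vector that lies deep inside the cone over one facet.

**Lemma 4.** *Let $Q\subset\mathbb R^d$ be a closed convex cone with $Q\cap(-Q)=\{0\}$ and $\gamma(Q)\ge e^{-t}$. There is a nonzero $\bar x\in Q$ with $\|\bar x\|\le2\sqrt t$ such that the symmetric convex set*

$$D:=\{y:\ \bar x+y\in Q,\ \bar x-y\in Q\}$$

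*satisfies $\gamma(D)\ge e^{-2t}$.*

*Proof.* Let $f(x):=\gamma\{y:x\pm y\in Q\}$. This function takes values in $[0,1]$ and is log-concave by (F2). If $x$ and $y$ are independent standard Gaussian vectors, so are $(x+y)/\sqrt2$ and $(x-y)/\sqrt2$. Since $Q$ is a cone,

$$\mu:=\int f\,d\gamma=\gamma(Q)^2\ge e^{-2t}.$$

Let $\bar x$ be the mean of the probability measure $d\nu=f\,d\gamma/\mu$. Applying Jensen's inequality twice gives

$$\ln f(\bar x)\ge\int\ln f\,d\nu=\frac1\mu\int f\ln f\,d\gamma\ge\ln\mu.$$

Thus $\gamma(D)=f(\bar x)\ge e^{-2t}$, which also forces $\bar x\in Q\setminus\{0\}$. Finally,

$$\|\bar x\|^2=\int\bar x^\top x\,d\nu\le\ln\int e^{\bar x^\top x}\,d\nu\le\ln\frac1\mu+\frac{\|\bar x\|^2}{2},$$

so $\|\bar x\|^2\le4t$. □

A *node* consists of a compact convex subset $F$ of a hyperplane $a^\top x=1$, together with fixed binary values for some coordinates of $z$. Its relaxation is (4), with $Q=\mathbb R_+F$ and those coordinates fixed.

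A family of nodes is a *cover* if, for every $v\ne0$ and $z\in Z$, some node agrees with $z$ and has $v\in Q\cup(-Q)$. The facets of a normalization form a cover in which no coordinate is fixed.

Let $\kappa\in(0,1]$ and $V$ be the constant and the orthogonal matrix in Kashin's theorem (F3). Put $\eta:=(\kappa^2/144)^2$.

**Proposition 3.** *Let $2d\le k$, and let the first $2d$ columns of $C$ be $[I_d,\ V]$. Suppose that $\ln(2N)\le t\le\eta d$. Then every cover with $N$ nodes contains a node whose relaxation is feasible for all*

$$0\le w\le w_0:=\frac\kappa{12}\sqrt{\frac dt\ln\frac dt}.$$

*Proof.* See Appendix A.4. □

This gives an exponential lower bound for branch-and-bound. Take the remaining columns equal to $e_1/\sqrt k$. Then $w^*\le3$, whereas $w_0\ge12$.

Consider a tree for MILP$(K,\epsilon)$ that branches on binary variables, where $K$ has $m$ facets. For a fixed grid value of $w$, pair each compatible leaf with each facet it allows. These pairs form a cover. Hence a tree that excludes any grid value in $[0,12]$ has at least $e^{\eta d}/(2m)$ leaves.

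### 4.3. The Optimal Trade-off

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all integers $1\le s\le k\le n$, there is an instance with $\lambda_{\max}(A)\ge c\,(n/k)\,w^*$ on which every normalization $K$ with at most $m_s$ facets satisfies*

$$\overline w(K)\ge c\sqrt{k/s}\;w^*.$$

*Consequently, the smallest worst-case gap attainable with $m_s$ facets is $\Theta(\sqrt{k/s})$. If the bound $w\le\lambda_{\max}(A)$ is added to (3), it is $\Theta(\min\{\sqrt{k/s},\,n/k\})$.*

*Proof.* Put $b:=k/s$, and let $b_0$ be a sufficiently large absolute constant. If $b\le b_0$, the all-ones matrix works with any $c\le b_0^{-1/2}$. Assume now that $b>b_0$. Since $m_s\le(3en/s)^s$,

$$\ln(2m_s)\le s\ln(17n/s)=s\ln(17\,b\,n/k).\tag{9}$$

In each case below, we choose at most $n/2$ columns and set all other columns equal to $e_1/\sqrt k$. The added columns increase $w^*$ by at most one and do not decrease $\overline w(K)$. They also ensure that $\lambda_{\max}(A)\ge n/(2k)$.

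**Case (i): $n/k\ge b$.** Apply Proposition 2 with $\lfloor n/2\rfloor$ columns. Then $w^*\le10$ and $d\ge\frac k2\ln(n/k)$. By (9), $\ln m_s\le3s\ln(n/k)$. Lemma 3 gives

$$\overline w(K)\ge\tfrac18\sqrt{b/12-1}.$$

**Case (ii): $n/k<b$.** Apply Proposition 3 with $d=\lfloor k/4\rfloor\ge k/5$ and $t=3s\ln b$. Then $w^*\le3$, and (9) gives $t\ge\ln(2m_s)$. Moreover,

$$\frac dt\ge\frac{b}{15\ln b}\ge\max\{\sqrt b,\ 1/\eta\}.$$

Hence $\overline w(K)\ge\frac{\kappa}{12}\sqrt{b/30}$.

This proves the lower bounds. The upper bounds follow from Theorem 1 and the inequality $\lambda_{\max}(A)\le(n/k)w^*$ [14, proof of Proposition 1]. □

Any two factorizations of $A$ with $d$ rows differ by an orthogonal map, which can be absorbed into $K$. Theorem 2 therefore holds for each such factorization.

## 5. Data-Independent Normalizations

We finally show that the dependence of $K_s$ on the data is essential. In this section, $K$ is chosen before $A$, and $C$ is the Cholesky factor of $A$.

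**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge1$ and $d\ge2$.*

*(i) If $B\subseteq K\subseteq RB$, then the gap of $K$ is at most $R\sqrt r$.*

*(ii) The worst-case gap of the cube over instances of rank $d$ lies between $\sqrt{dr}/6$ and $\sqrt{dr}$.*

*(iii) Every normalization with $m\le e^d$ facets has gap at least $c\sqrt{dr/\ln m}$ on some instance of rank $d$. For $d^2\le m\le e^d$, this order is attained with at most $m$ facets.*

*Proof.* See Appendix A.5. □

Proposition 7 of [14] contains a second bound for the cube, which equals $\sqrt d$ when $k=n$. Its proof uses $\sum_iz_i=k$. Under the constraint $\sum_iz_i\le k$, the instance in Part (ii) with $k=n$ shows that this bound can fail. Our lower bounds on $\overline w(K)$ extend to the equality constraint after appending $k$ zero columns.

## 6. Conclusion

The normalization of the eigenvector controls the strength of the MILP for SPCA. With $\binom{2n+s-1}{s}$ facets, the best worst-case gap is $\Theta(\sqrt{k/s})$ for every $s\le k\le n$, and the explicit polytope (6) attains it. Data-independent polytopes of polynomial size lose an additional factor close to $\sqrt d$.

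Our lower bounds concern this family of formulations, and their constants are not optimized. We have not tested the new normalization numerically. It also remains open to determine the optimal gap when $n$, $k$ and $d$ are all prescribed.

## Appendix A. Proofs

### A.1. Standard Facts

**(F1)** [3, Lemma 2.2; 18] For a unit vector $u$ and $0\le\beta<1$, the cap $\{x\in S^{d-1}:u^\top x\ge\beta\}$ has normalized measure at most $e^{-d\beta^2/2}$.

**(F2)** [17] Marginals of log-concave functions are log-concave.

**(F3)** [13; 3, Lecture 4] There is an absolute constant $\kappa\in(0,1]$ such that, for every $d$, some orthogonal $d\times d$ matrix $V$ satisfies $\|v\|_1+\|V^\top v\|_1\ge\kappa\sqrt d\,\|v\|$ for all $v\in\mathbb R^d$.

**(F4)** [9, Theorem II.13] A $d\times k$ matrix $G$ of independent standard Gaussians satisfies $\mathbb P(\|G\|>\sqrt d+\sqrt k+h)\le e^{-h^2/2}$ for all $h\ge0$.

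**(F5)** A standard Gaussian variable exceeds $\theta\ge0$ with probability at least $e^{-\theta^2}/8$. To see this, integrate its density over $[\theta,\theta+1]$ and use $(\theta+1)^2/2\le\theta^2+1$.

### A.2. Proof of Proposition 1

An optimal support and its eigenvector are feasible together with any grid point within $\epsilon$ of $w^*$. This gives the lower bound.

For the upper bound, take a feasible solution with $w>w^*$. Put $M=M(z)$ and $e=wx-Mx$, so that $\|e\|_{K_s}\le\epsilon$. By (7) and (2),

$$\|Me\|^2\le w^*\,e^\top Me\le2\epsilon^2w^*T\le2r\epsilon^2(w^*)^2.$$

Let $a^\top x=1$ be the equation of a facet containing $x$. Then $\|a\|\le1$ and $a^\top e\le\epsilon$. Multiplying the identity $wx=e+(wI-M)^{-1}Me$ by $a^\top$ gives

$$w\le\epsilon+\frac{\epsilon\sqrt{2r}\,w^*}{w-w^*}.$$

Hence $w(w-w^*)\le\epsilon\sqrt{2r}\,w$, as required. □

### A.3. Proof of Proposition 2

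Let $c_i=g_i/\sqrt d$, where $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^d$. Since $n\ge d$, they span $\mathbb R^d$ almost surely.

**Step 1. The optimal value.** There are at most $(en/k)^k\le e^{k(L+2)}$ supports of size $k$. Apply (F4) to each with $h=\sqrt{3d}$. Except with probability $e^{-k(L/2-2)}<1/4$, we obtain

$$\sqrt{w^*}\le1+L^{-1/2}+\sqrt3\le3.$$

**Step 2. A fixed pair.** Fix orthonormal $u,v$. By (F5) and independence, each index satisfies both $g_i^\top u\ge\sqrt L/2$ and $g_i^\top v\ge\sqrt L/2$ with probability at least $e^{-L/2}/64$.

The expected number of such indices is at least $ke^{L/2}/64\ge2k$. By the Chernoff bound, there are at least $k$ of them except with probability $\exp(-ke^{L/2}/512)$. Selecting $k$ of them gives

$$u^\top M(z)v\ge\frac{kL}{4d}=\frac14.$$

**Step 3. All pairs.** The orthonormal pairs lie in a ball of radius $\sqrt2$ in $\mathbb R^{2d}$. By the volume bound, they contain a $1/144$-net of size at most $409^{2d}\le e^{13kL}$. Since $L\ge25$, Step 2 succeeds for every pair in the net, except with probability

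$$\exp\big(13kL-ke^{L/2}/512\big)<1/4.$$

Fix an outcome for which this event and the event of Step 1 both hold. Moving from any pair to its nearest net point changes $u^\top M(z)v$ by at most $9\cdot2/144=1/8$. Thus the hypothesis of Lemma 3 holds with $\tau=1/8$. □

### A.4. Proof of Proposition 3

**Step 1. Choosing a node.** Draw $v$ from $\gamma$. Independently, draw $z$ uniformly from the binary vectors supported on $[2d]$, all of which belong to $Z$. Some node covers $(v,z)$ with probability at least $1/N$. For this node,

$$\gamma(Q)\cdot\mathbb P(z\text{ agrees with the node})\ge\frac1{2N}\ge e^{-t}.$$

It follows that $\gamma(Q)\ge e^{-t}$. The node also fixes at most $t/\ln2\le2t$ coordinates in $[2d]$, and it fixes no other coordinate to one. Take $\bar x$ and $D$ from Lemma 4.

**Step 2. Most directions are wide.** Let $\theta:=\sqrt{\frac12\ln(d/t)}$. Call $i\in[2d]$ *thin* if $|c_i^\top y|\le\theta$ for all $y\in D$. Suppose that one of the two orthonormal bases contains $q$ thin vectors. By independence and (F5),

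$$e^{-2t}\le\gamma(D)\le\Big(1-\tfrac14\sqrt{t/d}\Big)^q,$$

so $q\le8\sqrt{td}$.

Let $J\subseteq[2d]$ contain the indices that are neither thin nor fixed. Its complement in $[2d]$ has at most $18\sqrt{td}\le\kappa^2d/8$ elements. For every unit vector $v$ we have $\sum_{i\le2d}(c_i^\top v)^2=2$. Thus (F3) and the Cauchy–Schwarz inequality give

$$\sum_{i\in J}|c_i^\top v|\ge\kappa\sqrt d-\sqrt{2\kappa^2d/8}=\kappa\sqrt d/2.$$

Comparing support functions, we conclude that

$$\Big\{\sum_{i\in J}\xi_ic_i:\ |\xi_i|\le\theta\Big\}\supseteq\frac{\kappa\theta\sqrt d}{2}\,B.\tag{10}$$

**Step 3. Solving the eigenvalue equation.** Let $J_1$ contain the indices fixed to one, and put

$$H:=\tfrac12\sum_{i\in J}c_ic_i^\top+\sum_{i\in J_1}c_ic_i^\top,\qquad\text{so that}\qquad0\preceq H\preceq2I.$$

The assumption $t\le\eta d$ implies $w_0\ge12$. For $0\le w\le w_0$, we therefore have

$$\|2(wI-H)\bar x\|\le4w_0\sqrt t=\frac\kappa3\sqrt{d\ln(d/t)}\le\frac{\kappa\theta\sqrt d}{2}.$$

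By (10), $2(wI-H)\bar x=\sum_{i\in J}\xi_ic_i$ for some coefficients with $|\xi_i|\le\theta$. The set $D$ is symmetric and convex, and no index in $J$ is thin. Hence there are $y_i\in D$ with $c_i^\top y_i=\xi_i$ for all $i\in J$. Set

$$\delta_i=\begin{cases}(\bar x+y_i)/2,&i\in J,\\ \bar x,&i\in J_1,\\ 0,&\text{otherwise.}\end{cases}$$

Both $\delta_i$ and $\bar x-\delta_i$ belong to $Q$, and

$$\sum_{i\in[n]}c_ic_i^\top\delta_i=H\bar x+\tfrac12\sum_{i\in J}\xi_ic_i=w\bar x.$$

Divide $\bar x$ and all $\delta_i$ by $a^\top\bar x>0$, and then set $z_i=a^\top\delta_i\in[0,1]$. The vector $z$ agrees with the node, and $\sum_iz_i\le2d\le k$. Thus (4) holds. □

### A.5. Proof of Theorem 3

**Part (i).** The inclusions give $\|a\|\le1$ and $\|\delta_i\|\le Rz_i$. By (5), the Cauchy–Schwarz inequality and (2),

$$w\le R\sum_{i\in[n]}z_i|a^\top c_i|\,\|c_i\|\le R\sqrt{w^*T}\le R\sqrt r\,w^*.$$

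**A construction for Parts (ii) and (iii).** Let $Q$ be the cone over a facet, and let $\bar x\ne0$. Suppose that $f_1,\dots,f_q$ are orthonormal and orthogonal to $\bar x$, that $q\le k$, and that $\bar x\pm\ell f_j\in Q$ for all $j\in[q]$. Rescale $\bar x$ and $\ell$ together so that $a^\top\bar x=1$.

Let $C$ consist of $I_d$ followed by the $2q$ columns

$$c_j^\pm=\frac{\bar x}{\sqrt q\,\|\bar x\|}\pm f_j,\qquad j\in[q].$$

Append zero columns if needed to ensure $n\ge k$. Then $C$ is the Cholesky factor of $C^\top C$. Since $CC^\top\preceq3I$, we have $w^*\le3$.

Set $\delta_j^\pm=(\bar x\pm\ell f_j)/2$, and set all other $\delta_i$ to zero. The values $z_j^\pm=a^\top\delta_j^\pm$ sum to $q\le k$. Direct substitution shows that (4) holds with $w=1+\ell\sqrt q/\|\bar x\|$. Hence

$$\frac{\overline w(K)}{w^*}\ge\frac{\ell\sqrt q}{3\|\bar x\|}.\tag{11}$$

**Part (ii).** The upper bound is Part (i) with $R=\sqrt d$.

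For the lower bound, let $h\ge d/2$ be the largest power of two below $d$. Take $\bar x=e_1$, $\ell=\sqrt h$ and $q=\min\{k,h\}\ge r/2$. Let the $f_j$ be normalized columns of a Hadamard matrix placed on coordinates $2,\dots,h+1$. Then (11) gives $\sqrt{dr}/6$.

**Part (iii).** Some facet has $\gamma(Q)\ge1/m$. Take $\bar x$ and $D$ from Lemma 4 with $t=\ln m\le d$.

Let $E$ be a subspace of dimension $p\ge d/2$, with standard Gaussian measure $\gamma_E$. The function $u\mapsto\gamma_E((D-u)\cap E)$ on $E^\perp$ is even, and it is log-concave by (F2). It is therefore maximal at zero, which gives

$$\gamma_E(D\cap E)\ge\gamma(D)\ge e^{-2d}.$$

Put $\beta=e^{12}/2$ and $\ell=\sqrt{d/\beta}$. Markov's inequality yields

$$\gamma_E(\ell B\cap E)\le e^{\beta\ell^2}(1+2\beta)^{-p/2}<e^{d-6p}\le e^{-2d}.$$

Thus $D\cap E$ is not contained in $\ell B$. By convexity, it contains a vector of length exactly $\ell$.

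Let $q=\min\{k,\lfloor d/2\rfloor\}\ge r/3$. For $j=1,\dots,q$, apply this observation to the orthogonal complement of $\bar x,f_1,\dots,f_{j-1}$, and obtain a unit vector $f_j$ with $\ell f_j\in D$. Since $\|\bar x\|\le2\sqrt{\ln m}$, inequality (11) proves the lower bound.

It remains to show that the order is attained. For $d<10$, the cube suffices. Otherwise, let $h=\lfloor\log_5(m/(2d))\rfloor$, which is $\Theta(\ln m)$. Split the coordinates into $\lceil d/h\rceil$ blocks of size at most $h$. In each block, choose a $1/2$-net of the unit sphere with at most $5^h$ points, and impose $|v^\top x|\le1$ for every net point $v$.

The resulting polytope has at most $2d\,5^h\le m$ facets and satisfies $B\subseteq K\subseteq2\sqrt{\lceil d/h\rceil}\,B$. Part (i) bounds its gap by $O(\sqrt{dr/\ln m})$. □
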